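# The Accuracy of Variational Information Matrices in Poisson and Logistic Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized additive models can be written as mixed models and fitted by Gaussian variational approximation. To obtain standard errors, Hui, You, Shang and Müller (2019) insert the variational distribution into Louis' formula for the observed information. They leave the error of this substitution as an open problem.

In this article, we determine that error for the parametric coefficients, with the smoothing parameters held at any given value. We treat Poisson responses, and Bernoulli responses fitted without a further bound on the variational likelihood. Suppose there are $d$ smoothing coefficients and every linear predictor has variational variance $O(d/n)$. We show that a closed-form working matrix matches the exact information to relative error $O(d/n+d^{5/2}/n^2)$ whenever this quantity is small, for every design and data set. Poisson examples attain both terms, so the worst-case threshold is $d=o(n^{4/5})$. The variational Louis matrix equals the working matrix minus an explicit positive semidefinite defect, which can dominate even for fixed $d$. In a Poisson random intercept model with variance $\sigma^2$ and growing group totals, its ratio to the exact information for the intercept tends to $1-\sigma^2/2$.

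## 1 Introduction

Penalized splines let a regression model adapt to non-linear covariate effects while keeping a few interpretable coefficients. When the penalty is read as a normal distribution on the spline coefficients, a generalized additive model (GAM) becomes a mixed model (Ruppert et al., 2003). For discrete responses its likelihood is an intractable integral. Variational approximation (VA) replaces the integral by a lower bound, optimized over normal distributions for the random effects (Ormerod and Wand, 2012).

Standard errors then require an approximation to the observed information. Ormerod and Wand (2012) use the Hessian of the lower bound; see also Giordano et al. (2018) and Westling and McCormick (2019). Hui et al. (2019), who developed VA for GAMs, avoid derivatives in the variational parameters by evaluating the formula of Louis (1982) under the variational distribution. They prove asymptotic normality of the parametric estimates when the basis dimension is $d=o(n^{1/5})$. They give no guarantee for the information matrix, and their discussion lists its approximation error as open.

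The closest general theory is that of Katsevich and Rigollet (2024). For smooth posteriors with $d^2\ll n$ and bounded standardized derivatives, they bound the standardized errors of the variational mean and covariance by $d^3/n^{3/2}$ and $d^2/n$. Katsevich and Katsevich (2026) carry Laplace expansions towards $d\ll n$, again with derivative bounds that do not grow with $d$. Such bounds can fail for localized bases: for Poisson group effects the standardized third derivative is of order $d^{1/2}$. Hall et al. (2011) derive the limit distribution of the VA estimates in a Poisson random intercept model. None of these works examines the variational Louis matrix. That matrix is a difference of two terms that can nearly cancel, so an accurate posterior approximation does not settle its accuracy.

In this article, we compare the variational matrices directly with the exact information. The upper bounds are deterministic, with universal constants, and the examples show how far they can be improved. Our contributions are as follows.

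1. For Poisson and Bernoulli responses, a working matrix computed from the Gaussian VA fit has relative error $O(d/n+d^{5/2}/n^2)$, if the variational variances are $O(d/n)$ and $d=o(n^{4/5})$. Under the same conditions, the mean and covariance rates above improve to $d^2/n^{3/2}$ and $d/n+d^{5/2}/n^2$.
2. We give a necessary and sufficient condition for the Louis matrix to be consistent in this range. It can be negative in Poisson models with random intercepts or penalized splines.
3. We construct a Poisson mixed model in which the working, Hessian and Louis matrices all fail at $d\asymp n^{4/5}$. In the same model, the working matrix from penalized likelihood already fails when $d\gg n^{2/3}$.

Proofs are given in the Appendix.

## 2 Generalized Additive Models

For $i=1,\dots,n$, let $\eta_i=x_i^\top\kappa+z_i^\top\beta$. Here $\kappa\in\mathbb R^p$ is the parametric component and $\beta\in\mathbb R^d$ collects the smoothing coefficients. Given $\beta$, the responses are independent with log-density $y_i\eta_i-b(\eta_i)$, up to a term free of $\eta_i$. We take $b(\eta)=e^\eta$ for Poisson responses and $b(\eta)=\ln(1+e^\eta)$ for Bernoulli responses. In both cases
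$$|b^{(r)}|\le b''\qquad(r=3,4,5).\tag{1}$$

We assume $\beta\sim\mathcal N(0,S^{-1})$, where the positive definite penalty matrix $S$ includes the smoothing parameters. The design matrices are $X$, of full column rank, and $Z$, which is arbitrary.

Let $\ell(\kappa)$ be the marginal log-likelihood and $\pi$ the posterior distribution of $\beta$. Louis' formula states that
$$\mathcal I=-\nabla^2\ell(\kappa)=\mathrm E_\pi\Big\{\sum_i b''(\eta_i)x_ix_i^\top\Big\}-\mathrm{Var}_\pi\Big\{\sum_i b'(\eta_i)x_i\Big\}.\tag{2}$$

Our upper bounds hold for every $y$, $\kappa$ and $S$ satisfying their hypotheses, so estimated values of $\kappa$ and $S$ may be substituted. We write $\preceq$ for the positive semidefinite order. The positive constants $c$ and $C$ may change between occurrences, and are universal unless stated otherwise.

## 3 Variational Information Matrices

For given $\kappa$, the variational distribution $q=\mathcal N(a,A)$ minimizes the Kullback–Leibler divergence $\mathrm{KL}(q\,\|\,\pi)$ over normal distributions. The objective is strictly convex and coercive in $a$ and the Cholesky factor of $A$, so $q$ exists and is unique (see Challis and Barber, 2013). Put $\mu_i=\mathrm E_qb'(\eta_i)$, $w_i=\mathrm E_qb''(\eta_i)$ and $W=\mathrm{diag}(w_i)$. The score equations are
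$$Sa=Z^\top(y-\mu),\qquad A^{-1}=S+Z^\top WZ.\tag{3}$$

For Poisson responses $w_i=\mu_i$, and this is the fit of Hui et al. (2019). For Bernoulli responses it is the fit of Ormerod and Wand (2012). We do not treat the second application of Jensen's inequality that Hui et al. use in that case.

Let $K=ZAZ^\top$, so that $v_i=K_{ii}$ is the variational variance of $\eta_i$. Three summaries of the fit enter the results:
$$v_*=\max_iv_i,\qquad k=\sum_iw_iv_i\le d,\qquad L=\max_i\sum_jw_j|K_{ij}|.$$
Thus $k$ is the effective degrees of freedom, and $L$ is the maximum absolute row sum of the smoother matrix $KW$.

We compare three approximations to $\mathcal I$.

- The *Louis matrix* $\mathcal I_{\rm v}$ is the right side of (2) with $q$ in place of $\pi$. At the VA estimate, $X^\top(y-\mu)=0$, so the complete-data score has mean zero under $q$. Then $\mathcal I_{\rm v}$ is the $\kappa$ block of the formula in Section 4.1 of Hui et al. (2019).
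- The *Hessian matrix* $\mathcal I_{\rm H}$ is the negative Hessian in $\kappa$ of the variational log-likelihood, after maximizing over $(a,A)$.
- The *working matrix* has the form used in penalized quasi-likelihood (Breslow and Clayton, 1993), with the variational weights:
$$J=X^\top WX-X^\top WKWX=X^\top(W^{-1}+ZS^{-1}Z^\top)^{-1}X.$$

When $p=1$, the working matrix is a penalized residual sum of squares,
$$J=\min_\gamma\Big\{\sum_iw_i(x_i-z_i^\top\gamma)^2+\gamma^\top S\gamma\Big\}.\tag{4}$$
Statements for $p=1$ apply to any fixed linear combination of the parametric covariates.

## 4 Approximation Theory

### 4.1 The Working Matrix

We first compare the exact information with $J$.

**Theorem 1.** *There are universal constants $c,C$ such that the following holds for Poisson and Bernoulli responses. Suppose that either*

*(a) $\varepsilon=v_*+k^{1/2}v_*^2$ and $\varepsilon\le c$; or*

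*(b) $\varepsilon=v_*$ and $(1+L)v_*\le c$.*

*Then*
$$(1-C\varepsilon)J\preceq\mathcal I\preceq(1+C\varepsilon)J,$$
$$(1-C\varepsilon)A\preceq\mathrm{Var}_\pi(\beta)\preceq(1+C\varepsilon)A,\qquad \|A^{-1/2}(\mathrm E_\pi\beta-a)\|\le Ck^{1/2}v_*^{3/2}.$$

The hypotheses involve only the fitted model. They require no sampling assumption and no lower bound on $J$. If $v_*=O(d/n)$, part (a) gives $\varepsilon=O(d/n+d^{5/2}/n^2)$, which vanishes for $d=o(n^{4/5})$. Part (b) allows any $d=o(n)$ when $L$ is also bounded.

The exponent $4/5$ arises as follows. The score equations (3) leave an error of order $v_*^2$ at each observation. The smoother can collect these errors at a few observations, amplifying them by a factor of up to $k^{1/2}$.

### 4.2 The Louis and Hessian Matrices

**Theorem 2.** *Let $D=J-\mathcal I_{\rm v}$.*

*(a) For both response types, $D\succeq0$. If $v_*\le1$, then $D\preceq C\sum_iw_iv_ix_ix_i^\top$.*

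*(b) Along any sequence to which Theorem 1 applies with $\varepsilon\to0$,*
$$\|\mathcal I^{-1/2}\mathcal I_{\rm v}\mathcal I^{-1/2}-\mathrm{Id}\|\to0\quad\text{if and only if}\quad\|J^{-1/2}DJ^{-1/2}\|\to0.$$

*(c) For Poisson responses,*
$$D=\sum_{i,j}\mu_i\mu_j(e^{K_{ij}}-1-K_{ij})x_ix_j^\top\succeq\frac12\sum_{i,j}\mu_i\mu_jK_{ij}^2x_ix_j^\top,$$
*and $(1+v_*/2)^{-1}J\preceq\mathcal I_{\rm H}\preceq J$.*

For bounded covariates, the defect $D$ is at most of order $k$. In the range of Theorem 1, the Louis matrix is therefore consistent whenever the smallest eigenvalue of $J$ is much larger than $k$.

The difficulty arises under concurvity. By (4), $J$ is small when the smooth terms can reproduce a parametric covariate, but $D$ need not be small in that case. For Poisson responses the Hessian matrix has no such weakness. Section 5 gives examples.

### 4.3 Lower Bounds

We now show that both terms in Theorem 1(a) are needed. Both constructions have Poisson responses in $d$ groups of size $N$, with $n=Nd$ and $S=N\,\mathrm{Id}$.

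**Proposition 1.** *Let $\eta_i=\kappa+\beta_j$ in group $j$, and let every $y_i=1$. At the VA estimate, $v_*=1/(2N)$ and $k=d/2$. As $N\to\infty$, uniformly in $d$,*
$$1-\mathcal I/J\sim v_*/8,\qquad\|A^{-1/2}(\mathrm E_\pi\beta-a)\|\sim d^{1/2}v_*^{3/2}/96.$$

This attains the first term of $\varepsilon$ and the bound on the mean. For the second term, label the groups $0,\dots,d-1$, let $N$ be even, and put $\alpha=(d-1)^{-1/2}$. Define
$$\eta_i=\kappa x_i+\beta_0\ \text{ in group }0,\qquad\eta_i=\beta_j+\alpha\beta_0\ \text{ in group }j\ge1.\tag{5}$$
In group $0$, half of the $x_i$ equal $1$ and half equal $-1$. Elsewhere $x_i=0$. Since $A\preceq S^{-1}$, every data set has $v_*\le2d/n$.

Let $J_{\rm pen}$ denote $X^\top(W^{-1}+ZS^{-1}Z^\top)^{-1}X$ with weights $b''(\eta_i)$ taken at the penalized likelihood estimate of $\beta$.

**Theorem 3.** *Generate $\beta$ and $y$ from the Poisson mixed model (5) with $\kappa=0$, and evaluate all matrices at $\kappa=0$. Suppose that $d/n^{2/3}\to\infty$ and $d\ln d=o(n)$. Then:*

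*(a) $\mathcal I_{\rm v}=\mathcal I_{\rm H}=J$;*

*(b) with probability tending to one, $\mathcal I/J\ge1+c\,d^{5/2}/n^2$;*

*(c) $J_{\rm pen}/\mathcal I\to\infty$ in probability.*

Together with Theorem 1, this shows that the three variational matrices are consistent in this setting exactly when $d=o(n^{4/5})$. For $d\gg n^{4/5}$ they understate the information by a diverging factor. For $n^{2/3}\ll d\ll n^{4/5}$ they are consistent, while the penalized likelihood matrix is not.

The same failure occurs at the estimate of $\kappa$. At $\kappa=0$ the matrices depend only on the group totals, and the total of group $0$ is even with probability at least $1/2$. Splitting that total equally between $x_i=1$ and $x_i=-1$ gives data sets for which (b) holds and $0$ is both the maximum likelihood estimate and the VA estimate.

## 5 Examples

### 5.1 Random Intercepts

**Corollary 1.** *Consider Poisson responses with $\eta_i=\kappa+\beta_j$ in group $j=1,\dots,d$, and $S=\sigma^{-2}\mathrm{Id}$ for fixed $\sigma$. Let $M_j$ be the sum of the $\mu_i$ in group $j$. If $\min_jM_j\to\infty$, then for any sequence of values of $d$,*
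$$\mathcal I\sim J\sim\mathcal I_{\rm H}\sim d/\sigma^2,\qquad\mathcal I_{\rm v}/\mathcal I\to1-\sigma^2/2.$$

The Louis matrix is thus inconsistent for every $\sigma>0$, although Theorem 1 shows that the variational covariance is asymptotically exact. When $\sigma^2>2$ it is eventually negative. The joint matrix for $\kappa$ and the smoothing parameter then fails to be positive semidefinite as well.

### 5.2 Penalized Splines

Take one smooth term in $u_i\in[0,1]$, built from $d+1$ cubic B-splines on uniform knots with spacing $1/(d-2)$. Constrain the smooth to sum to zero over the data. Penalize it by $\lambda$ times the sum of squared first differences of its coefficients (Eilers and Marx, 1996). Let $B$ be the B-spline design matrix before centering. For a fixed $c_1\ge4$, we assume:

- (C1) The eigenvalues of $B^\top B$ and the column sums of $B$ lie in $[c_1^{-1}n/d,\ c_1n/d]$.
- (C2) The fitted weights $w_i$ lie in $[c_1^{-1},c_1]$, and $0<\lambda\le n/d$.
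- (C3) We have $p=1$ and $|x_i|\le c_1$. On some subinterval of $[0,1]$ of length $c_1^{-1}$, all observations have $x_i\ge c_1^{-1}$, or all have $x_i\le-c_1^{-1}$.

**Corollary 2.** *Let $C\le d\le cn$, where all constants now depend only on $c_1$. Under (C1)–(C2), Theorem 1(b) applies with $\varepsilon\le Cd/n$. If in addition the responses are Poisson and (C3) holds, then $cd\le D\le Cd$, with two consequences:*

*(a) when $d=o(n)$, we have $\mathcal I_{\rm v}/\mathcal I\to1$ if and only if $\mathcal I/d\to\infty$;*

*(b) for the linear trend $x_i=u_i-\bar u$, we have $\mathcal I_{\rm v}<0<\mathcal I$ whenever $\lambda\le cd^2$.*

For a single regular smooth, the working matrix is therefore accurate for all $d=o(n)$. The Louis matrix loses an amount of information proportional to the number of basis functions.

## 6 Discussion

We have determined the worst-case accuracy of the working matrix, and the additional error made by using the variational distribution in Louis' formula. The source of the latter is cancellation. The variance in (2) is typically of order $n$, so a relative error of order $d/n$ removes about $d$ units of information. The remedy is to report $J$, which needs no simulation and no derivatives in the variational parameters.

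The results have three limits. They concern the information for $\kappa$, and do not bound the blocks that involve the smoothing parameters. They compare matrices at a common parameter value, whereas the coverage of a Wald interval also depends on the bias of the estimate. Finally, the $n^{4/5}$ threshold is a worst case over designs and covariates. Design (5) is not a spline basis, and we do not know whether a GAM with a growing number of smooth terms can attain it.

## Appendix: Proofs

### A.1 Preliminaries

We use the following published results.

- **(T1)** If a density is proportional to $e^{-V}$, with $V$ twice continuously differentiable and $\nabla^2V\succ0$, then $\mathrm{Var}(F)\le\mathrm E\{\nabla F^\top(\nabla^2V)^{-1}\nabla F\}$ for smooth $F$ of finite variance (Brascamp and Lieb, 1976).
- **(T2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(T3)** A centered real log-concave variable $T$ with variance $\sigma^2$ satisfies $\mathrm P(|T|>s\sigma)\le e^{1-s}$ for $s\ge0$ (Lovász and Vempala, 2007). Hence $\mathrm E(|T|^re^{4|T|})\le C\sigma^r$ for $0\le r\le4$ and $\sigma\le1/8$.
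- **(T4)** A positive definite banded matrix $\Omega$ satisfies $|(\Omega^{-1})_{lm}|\le C\|\Omega^{-1}\|\vartheta^{|l-m|}$, where $C$ and $\vartheta<1$ depend only on its bandwidth and condition number (Demko et al., 1984).

Dehaene and Barthelmé (2015) combined inequalities of type (T1) with integration by parts to study expectation propagation in one dimension. The Hermite cancellation used in Lemma 3 is due to Katsevich and Rigollet (2024).

Write $\beta=a+A^{1/2}\xi$, $\zeta_i=A^{1/2}z_i$, $t_i=\zeta_i^\top\xi$ and $P=A^{1/2}SA^{1/2}\succ0$. By (3), the posterior density of $\xi$ is proportional to $e^{-V}$, where
$$V(\xi)=\tfrac12\xi^\top P\xi+\sum_iw_if_i(t_i),\qquad P+\sum_iw_i\zeta_i\zeta_i^\top=\mathrm{Id},\tag{6}$$
and $f_i(t)=\{b(x_i^\top\kappa+z_i^\top a+t)-\mu_it\}/w_i$. Each $f_i$ is bounded below. The density therefore has Gaussian tails, which justifies the integrations by parts below.

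For $G_i\sim\mathcal N(0,v_i)$, the definitions of $\mu_i$ and $w_i$ give
$$\mathrm Ef_i'(G_i)=0,\qquad\mathrm Ef_i''(G_i)=1.\tag{7}$$
By (1), $\ln f_i''$ has first and second derivatives bounded by $1$ and $2$. When $v_i\le1$, a Taylor expansion in (7) then gives
$$f_i''(0)=1+O(v_i),\qquad|f_i^{(r)}(t)|\le Ce^{|t|}\quad(2\le r\le5).\tag{8}$$

Let $\|r\|_w^2=\sum_iw_ir_i^2$. From (6) and the Cauchy–Schwarz inequality,
$$\sum_jw_jK_{ij}^2\le v_i,\qquad\Big\|\sum_iw_ir_i\zeta_i\Big\|\le\|r\|_w,\qquad\Big\|\Big(\sum_jw_jK_{ij}^2r_j\Big)_i\Big\|_w\le v_*\|r\|_w.\tag{9}$$
Using $2r_ir_j\le r_i^2+r_j^2$, we also have
$$\sum_{i,j}w_iw_jr_ir_jK_{ij}^2\le\sum_iw_iv_ir_i^2.\tag{10}$$

### A.2 Proof of Theorem 1

For a distribution $\nu$ of $\xi$, define
$$\delta_j(\nu)=\max\big[\mathrm E_\nu f_j''(t_j),\ \mathrm E_\nu\{1/f_j''(t_j)\}\big]-1\ge0.$$
The first lemma reduces both matrix comparisons to these one-dimensional quantities.

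**Lemma 1.** *(a) If $\nu$ has density proportional to $e^{-V}$ times the exponential of a linear function, then for every $\gamma\in\mathbb R^d$,*
$$\big|\mathrm{Var}_\nu(\gamma^\top\xi)-\|\gamma\|^2\big|\le\sum_jw_j(\zeta_j^\top\gamma)^2\delta_j(\nu).$$

*(b) We have $\mathcal I\succ0$ and $(1-\delta)J\preceq\mathcal I\preceq(1+\delta)J$, where $\delta=\max_j\delta_j(\pi)$.*

*Proof.* Let $H=\nabla^2V=P+\sum_jw_jf_j''\zeta_j\zeta_j^\top$. Integration by parts gives $\mathrm{Cov}_\nu(F,\gamma^\top\nabla V)=\gamma^\top\mathrm E_\nu\nabla F$. Expanding $\mathrm{Var}_\nu(F-\gamma^\top\nabla V)\ge0$, we obtain
$$\mathrm{Var}_\nu(F)\ge2\gamma^\top\mathrm E_\nu\nabla F-\gamma^\top\mathrm E_\nu(H)\gamma.\tag{11}$$

(a) Taking $F=\gamma^\top\xi$ in (11) gives the lower bound. For the upper bound, write $\gamma^\top H^{-1}\gamma=\max_g(2\gamma^\top g-g^\top Hg)$. Expand $\gamma^\top g$ using the identity in (6), and maximize each term separately. This yields
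$$\gamma^\top H^{-1}\gamma\le\gamma^\top P\gamma+\sum_jw_j(\zeta_j^\top\gamma)^2/f_j''.$$
Now apply (T1).

(b) By taking linear combinations, we may treat $x_i$ as scalar. Put
$$F=\sum_iw_ix_if_i'(t_i),\qquad Q(g)=\sum_iw_if_i''(t_i)(x_i-\zeta_i^\top g)^2+g^\top Pg.$$
Equation (2) reads $\mathcal I=\mathrm E_\pi Q(0)-\mathrm{Var}_\pi(F)$. By (T1) and (11), for any fixed $\gamma$,
$$\mathrm E_\pi\min_gQ(g)\le\mathcal I\le\mathrm E_\pi Q(\gamma).$$
The left side is positive when $x\ne0$.

Choose $\gamma=\sum_iw_ix_i\zeta_i$ and put $\tilde x_i=x_i-\zeta_i^\top\gamma$. By (6),
$$\sum_iw_i\tilde x_i\zeta_i=P\gamma,\qquad J=\sum_iw_i\tilde x_ix_i=\sum_iw_i\tilde x_i^2+\gamma^\top P\gamma.$$
Thus $Q(\gamma)=J+\sum_iw_i\tilde x_i^2(f_i''-1)$. Next apply the inequalities $f_i''s^2\ge2s\tilde x_i-\tilde x_i^2/f_i''$ and $g^\top Pg\ge2g^\top P\gamma-\gamma^\top P\gamma$ to $Q(g)$. The terms linear in $g$ cancel, leaving
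$$Q(g)\ge J-\sum_iw_i\tilde x_i^2(1/f_i''-1).$$
Take expectations and use $\sum_iw_i\tilde x_i^2\le J$. ∎

Let $\bar\xi=\mathrm E_\pi\xi$, $m_i=\zeta_i^\top\bar\xi$ and $m_*=\max_i|m_i|$. The second lemma shows that crude bounds on the posterior moments imply more precise ones.

**Lemma 2.** *Suppose $v_*\le c$, $m_*\le1$ and $\mathrm{Var}_\pi(\xi)\preceq2\,\mathrm{Id}$. Then $\delta_j(\pi)\le C(m_*+v_*)$ for all $j$, and*
$$\bar\xi=-\sum_iw_ir_i\zeta_i,\qquad|r_i|\le C(m_i^2+\rho_i),\qquad\rho_i=\sum_jw_jK_{ij}^2|m_j|+v_iv_*.\tag{12}$$

*Proof.* By (T2), $T_i=t_i-m_i$ is log-concave under $\pi$. Its variance is at most $2v_i$, so (T3) applies. For $0\le s\le1$, let $\pi_{i,s}$ have density $e^{sT_i}/\mathrm E_\pi e^{sT_i}$ with respect to $\pi$. The denominator is at least one.

*Step 1: curvature under the tilted distributions.* Let $\varphi$ be $f_j''$ or $1/f_j''$. By (8) and the derivative bounds on $\ln f_j''$,
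$$\varphi(t_j)=1+O(|m_j|+v_*)+\varphi'(m_j)T_j+O(T_j^2e^{|T_j|}),\qquad|\varphi'(m_j)|\le C.$$
The Cauchy–Schwarz inequality and (T3) give
$$|\mathrm E_{\pi_{i,s}}T_j|\le|\mathrm E_\pi\{T_j(e^{sT_i}-1)\}|\le Cv_*,\qquad\mathrm E_{\pi_{i,s}}(T_j^2e^{|T_j|})\le Cv_*.$$
Hence $\delta_j(\pi_{i,s})\le C(|m_j|+v_*)$. The case $s=0$ is the first claim.

*Step 2: second and third moments.* Lemma 1(a) with $\gamma=\zeta_i$, together with (9), gives $\mathrm{Var}_{\pi_{i,s}}(t_i)=v_i+O(\rho_i)$. In particular $\mathrm E_\pi T_i^2=v_i+O(\rho_i)$, and
$$\ln\mathrm E_\pi e^{T_i}=\int_0^1(1-s)\mathrm{Var}_{\pi_{i,s}}(t_i)\,ds=v_i/2+O(\rho_i).$$
By (T3), the left side also equals $\mathrm E_\pi T_i^2/2+\mathrm E_\pi T_i^3/6+O(v_i^2)$. Since $v_i^2\le\rho_i$, it follows that $\mathrm E_\pi T_i^3=O(\rho_i)$.

*Step 3: the mean.* The first three moments of $T_i$ and $G_i$ agree up to $O(\rho_i)$. Expand $f_i'$ to third order about $m_i$, bounding the remainder by (8) and (T3). Then use (7) to obtain
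$$\mathrm E_\pi f_i'(t_i)=\mathrm Ef_i'(m_i+G_i)+O(\rho_i)=m_i+O(m_i^2+\rho_i).$$
Set $r_i=\mathrm E_\pi f_i'(t_i)-m_i$. By (6), the identity $\mathrm E_\pi\nabla V=0$ becomes $\bar\xi+\sum_iw_ir_i\zeta_i=0$. ∎

To prove the theorem, first assume the hypotheses of Lemma 2. We have $\|m\|_w\le\|\bar\xi\|$ and $\sum_iw_iv_i^2\le kv_*$. Hence (9) and (12) give
$$\|\bar\xi\|\le C_0(m_*+v_*)\|\bar\xi\|+C_0k^{1/2}v_*^{3/2},$$
for a universal $C_0\ge1$. If $m_*$ and $v_*$ are at most $1/(4C_0)$, then
$$\|\bar\xi\|\le2C_0k^{1/2}v_*^{3/2},\qquad m_*\le v_*^{1/2}\|\bar\xi\|\le2C_0k^{1/2}v_*^2.\tag{13}$$
Also $m_i=-\sum_jw_jK_{ij}r_j$, so $m_*\le v_*$ implies $m_*\le CLv_*^2$.

We may assume $v_*>0$. Let $\tau=1/(4C_0)$ in case (a), and $\tau=v_*$ in case (b). For sufficiently small $c$, the preceding bounds and Lemma 1(a) give the implication
$$m_*\le\tau,\ \ \mathrm{Var}_\pi(\xi)\preceq2\,\mathrm{Id}\quad\Longrightarrow\quad m_*\le\tau/2,\ \ \max_j\delta_j(\pi)\le C\varepsilon,\ \ \mathrm{Var}_\pi(\xi)\preceq\tfrac32\mathrm{Id}.\tag{14}$$

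It remains to verify the left side of (14). For $\theta\in[0,1]$, replace $w_i$ by $\theta w_i$ and $P$ by $\mathrm{Id}-\theta\sum_iw_i\zeta_i\zeta_i^\top\succeq P$ in (6), keeping $f_i$ and $\zeta_i$ fixed. Properties (6)–(10) and the bounds on $\ln f_i''$ persist, $v_*$ is unchanged, and $k$ and $L$ do not increase. Thus (14) holds for every $\theta$.

At $\theta=0$ the distribution is standard normal, so the left side holds. The mean and covariance are continuous in $\theta$ by dominated convergence. The set of $\theta$ for which the left side holds is therefore closed, and by (14) it is open in $[0,1]$. Hence it contains $\theta=1$. Lemma 1 and (13) complete the proof. ∎

### A.3 Proof of Theorem 2

Again take $x_i$ scalar and $F=\sum_iw_ix_if_i'(t_i)$. Under $q$, $\xi$ is standard normal. Let $F_r$ be the Hermite component of $F$ of degree $r$. Then
$$\mathrm E_qF_1^2=\|\mathrm E_q\nabla F\|^2=x^\top WKWx,$$
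so $D=\sum_{r\ge2}\mathrm E_qF_r^2\ge0$. With $\|\cdot\|_{\rm F}$ the Frobenius norm, (10) and (8) give
$$2D\le\sum_rr(r-1)\mathrm E_qF_r^2=\mathrm E_q\|\nabla^2F\|_{\rm F}^2\le\sum_iw_iv_ix_i^2\,\mathrm E\{f_i'''(G_i)^2\}\le C\sum_iw_iv_ix_i^2.$$
This proves (a). Part (b) follows from $\mathcal I_{\rm v}=J-D$ and Theorem 1.

For Poisson responses, $\mathrm{Cov}_q(e^{\eta_i},e^{\eta_j})=\mu_i\mu_j(e^{K_{ij}}-1)$, which gives the formula for $D$. The lower bound is
$$D\ge\mathrm E_qF_2^2=\tfrac12\Big\|\sum_i\mu_ix_i\zeta_i\zeta_i^\top\Big\|_{\rm F}^2.\tag{15}$$

Finally, (3) is equivalent to $\ln\mu-ZS^{-1}Z^\top(y-\mu)-v/2=X\kappa$, where $\partial v_i/\partial\mu_j=-K_{ij}^2$. The profiled variational log-likelihood has gradient $X^\top(y-\mu)$. By the implicit function theorem,
$$\mathcal I_{\rm H}=X^\top\big(W^{-1}+ZS^{-1}Z^\top+\tfrac12K\circ K\big)^{-1}X,\tag{16}$$
where $\circ$ is the entrywise product. By the Schur product theorem and (10), $0\preceq K\circ K\preceq v_*W^{-1}$. This proves (c). ∎

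### A.4 Proofs of the Lower Bounds

**Lemma 3.** *Let $t$ have density proportional to $\exp\{-M(e^{t-v/2}-t)-Nt^2/2\}$. Its mean is increasing in $v$. Put $\omega=1/(M+N)$ and $h=M\omega$. As $\omega\to0$, uniformly in $0<h\le2/3$:*

*(a) if $v=\omega$, then $\mathrm Et=h^2(1/6-h/4)\omega^2+O(\omega^{5/2})$ and $\mathrm{Var}(t)=\omega+h^2\omega^2/2+O(\omega^{5/2})$;*

*(b) if $v=0$, then $\mathrm Et=-h\omega/2+O(\omega^{3/2})$.*

*Proof.* The derivative of the mean in $v$ is $\mathrm{Cov}(t,Me^{t-v/2})/2>0$.

Put $s=\omega^{1/2}$ and $t=sg$. Relative to the standard normal distribution, $g$ has density proportional to $e^{-R}$, where
$$R=M\{e^{t-v/2}-1-(t-v/2)\}-Mt^2/2\ge-g^2/3.$$
In both cases $|R|\le Cs(1+|g|)^3e^{|g|}$. The cubic Taylor polynomial of $e^{-R}$ has remainder at most $R^4e^{g^2/3}/24$. This contributes $O(s^4)$ when integrated against any fixed polynomial and the normal density.

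In case (a), $R=h\sum_{r\ge3}s^{r-2}\mathrm{He}_r(g)/r!$, where $\mathrm{He}_r$ are the Hermite polynomials. Thus $R$ is orthogonal to $1$, $g$ and $\mathrm{He}_2$. Under the standard normal distribution,
$$\mathrm E(g\,\mathrm{He}_3^2)=0,\quad\mathrm E(g\,\mathrm{He}_3\mathrm{He}_4)=24,\quad\mathrm E(g\,\mathrm{He}_3^3)=324,\quad\mathrm E(\mathrm{He}_2\mathrm{He}_3^2)=36.$$
It follows that $\mathrm Ee^{-R}=1+O(s^2)$, and
$$\mathrm E(ge^{-R})=(h^2/6-h^3/4)s^3+O(s^4),\qquad\mathrm E(\mathrm{He}_2e^{-R})=h^2s^2/2+O(s^3).$$
This gives (a). In case (b) the leading term of $R$ is $hsg^3/6$, so $\mathrm E(ge^{-R})=-hs/2+O(s^2)$. ∎

For a group with fitted total $M_j$ and variational variance $v_j$, define
$$\Lambda_j(s)=-\ln\int\exp\{-M_j(e^{t-v_j/2}-t)-N(t-s)^2/2\}\,dt.$$
Under the normalized integrand, $t$ is log-concave and has variance at most $1/N$ by (T1). Differentiating, and using (T3) for the third central moment, we find
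$$\Lambda_j'(s)=N(s-\mathrm Et),\qquad\Lambda_j''(s)=N-N^2\mathrm{Var}(t)\in[0,N],\qquad|\Lambda_j'''(s)|\le CN^{3/2}.\tag{17}$$

**Proof of Proposition 1.** The values $a=0$, $\mu_i=1$, $v_i=1/(2N)$ and $\hat\kappa=-1/(4N)$ solve (3) and the score equation for $\kappa$. They give $J=dN/2$. Up to a constant, $\ell(\kappa)=-d\Lambda_1(\kappa-\hat\kappa)$. By (17) and Lemma 3(a) with $h=1/2$, we have $J-\mathcal I\sim d/32$. Each $\beta_j$ has posterior mean asymptotic to $v_*^2/96$. ∎

**Proof of Theorem 3.** The assumptions imply $N\to\infty$, $\ln d=o(N)$ and $N\alpha\to0$. Let $Y_j$ and $M_j$ be the observed and fitted totals in group $j$.

At $\kappa=0$, the sum $\sum_ix_ie^{\eta_i}$ vanishes identically. Also $Z^\top x=(K\circ K)x=0$, and the weights are constant within group $0$. By (2) and (16),
$$\mathcal I_{\rm v}=\mathcal I_{\rm H}=J=M_0,\qquad\mathcal I=N\,\mathrm E_\pi e^{\beta_0}.$$
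This proves (a).

*Step 1: typical data.* Under the mixed model, $\mathrm E|\mathcal I/N-1|\le\mathrm E|e^{\beta_0}-1|\to0$. Normal and Poisson tail bounds, with $\ln d=o(N)$, give $\max_j|Y_j/N-1|\to0$ in probability. It therefore suffices to consider data sequences with $\mathcal I\le2N$ and
$$\tau=\max_j|l_j|\to0,\qquad l_j=\ln(Y_j/N)-v_j/2.$$

*Step 2: the fitted totals.* Put $s=\alpha a_0$. The score equations are
$$a_j=(Y_j-M_j)/N\quad(j\ge1),\qquad a_0=(Y_0-M_0)/N+\alpha\sum_{j\ge1}a_j.$$
For $j\ge1$, $a_j$ has the sign of $l_j-s-a_j$, so it lies between $0$ and $l_j-s$. If $s>\tau$, then every such $a_j$ is nonpositive, and $a_0\ge s>l_0$ gives $Y_0<M_0$. The last equation then gives $a_0<0$, a contradiction. The case $s<-\tau$ is excluded in the same way.

Thus $|a_j+s|\le\tau$, and $M_j/N\to1$ uniformly in $j\ge1$. Moreover $v_j\ge1/(M_j+N)$, which is the conditional variance of $\beta_j$ under $q$ given the other coefficients. Lemma 3(a), monotonicity in $v$, and (17) now give
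$$\Lambda_j'(0)\le-\frac{1+o(1)}{384N}\le-\frac1{400N}\qquad(j\ge1).\tag{18}$$

*Step 3: the shared coefficient.* Integrating out the other coefficients, $t_0=\beta_0-a_0$ has posterior density proportional to $e^{-U}$, where
$$U(t)=Nt^2/2+M_0(e^{t-v_0/2}-t)+\sum_{j\ge1}\Lambda_j(\alpha t).$$
Since $U''\ge N$, its variance is at most $1/N$. Let $\bar t$ be its mean. The identity $\mathrm E_\pi U'(t_0)=0$ reads
$$0=N\bar t+(\mathcal I-J)+\alpha\sum_{j\ge1}\mathrm E_\pi\Lambda_j'(\alpha t_0).\tag{19}$$

Put $\varrho=\max(\mathcal I/J-1,0)$. Then $\mathcal I-J\le2N\varrho$, and Jensen's inequality gives $\bar t\le\ln(\mathcal I/J)+v_0/2\le\varrho+1/N$. By (17),
$$\begin{aligned}\mathrm E_\pi\Lambda_j'(\alpha t_0)&\le\mathrm E_\pi\Lambda_j'\{\alpha(t_0-\bar t)\}+N\alpha(\varrho+1/N)\\&\le\Lambda_j'(0)+C\alpha^2N^{1/2}+N\alpha(\varrho+1/N).\end{aligned}$$
Insert these bounds and (18) into (19), and use $\alpha^2(d-1)=1$. We obtain
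$$4N\varrho\ge\frac1{400N\alpha}-2-C\alpha N^{1/2}.$$
Since $N\alpha\to0$, eventually $\varrho\ge1/(2000N^2\alpha)\ge c\,d^{5/2}/n^2$. This proves (b).

*Step 4: penalized likelihood.* Repeat the argument with $a$ the posterior mode and every $v_j$ replaced by zero. Again $M_j/N\to1$ uniformly in $j\ge1$, and (19) holds with $J_{\rm pen}=M_0$ in place of $J$. Lemma 3(b) now gives $\Lambda_j'(0)\to1/8$ uniformly.

Suppose $J_{\rm pen}\le T\mathcal I$ along a subsequence, for a fixed $T\ge1$. By (T3),
$$\bar t\ge\ln\mathrm E_\pi e^{t_0}-C/N\ge-\ln T-C/N.$$
Hence $\mathrm E_\pi\max(-t_0,0)\le\ln T+1$ for large $N$. Since $\Lambda_j'(s)\ge\Lambda_j'(0)-N\max(-s,0)$, equation (19) gives
$$0\ge-2N(\ln T+1)-2NT+1/(9\alpha).$$
This contradicts $N\alpha\to0$, and proves (c). ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** In group $j$, the variational variance is $v_j=1/(M_j+\sigma^{-2})$. Thus $v_*\to0$ and $L\le1$. Direct calculation gives
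$$J=\sigma^{-2}\sum_jM_jv_j\sim d/\sigma^2,\qquad D=\sum_jM_j^2(e^{v_j}-1-v_j)\sim d/2.$$
Apply Theorems 1(b) and 2(c). ∎

**Proof of Corollary 2.** Let $\Delta$ be the first difference matrix, $\Omega=B^\top WB+\lambda\Delta^\top\Delta$, and $g=B^\top\mathbf 1$. Under the centering constraint,
$$K=B\Big(\Omega^{-1}-\frac{\Omega^{-1}gg^\top\Omega^{-1}}{g^\top\Omega^{-1}g}\Big)B^\top.$$
By (C1)–(C2), $\Omega$ is banded with eigenvalues of order $n/d$. The rows of $B$ are nonnegative and sum to one, so $v_*\le Cd/n$.

By (T4), the absolute row sums of $\Omega^{-1}$ are at most $Cd/n$. Those of $B\Omega^{-1}B^\top$ are therefore bounded. Also $\|\Omega^{-1}g\|_\infty\le C$ and $g^\top\Omega^{-1}g\ge cn$, so the rank-one part of $K$ has entries $O(1/n)$. Hence $L\le C$, and Theorem 1(b) applies.

Theorem 2(a) gives $D\le Cd$. For the lower bound, consider the centered splines $s_l=B_l-(g_l/g_{l+1})B_{l+1}$, where $B_l$ is the $l$th B-spline. Keep every fifth $l$ for which the support lies in the interval of (C3). This leaves at least $cd$ splines, which are orthogonal in the inner product defined by $\Omega$.

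Each has squared norm at most $Cn/d$ and satisfies $|\sum_i\mu_ix_is_l(u_i)^2|\ge cn/d$. In a suitable orthonormal basis, the matrix in (15) therefore has at least $cd$ diagonal entries of absolute value at least $c$. Hence $D\ge cd$, and (a) follows from Theorem 2(b).

The covariate $u_i-\bar u$ satisfies (C3). It is a centered spline whose $d$ coefficient differences all equal $1/(d-2)$. By (4), $J\le\lambda d/(d-2)^2$, so $\mathcal I_{\rm v}\le C\lambda/d-cd$. With $\mathcal I>0$ from Lemma 1(b), this proves (b). ∎
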